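# Universal Codes for Boolean Matrix Factorization: The Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Description Length (MDL) approach to Boolean matrix factorization (BMF) judges a factorization by how well it compresses the data. We ask how close to the best such description one can get in polynomial time, allowing any lossless code, whether or not it is based on a factorization.

Consider a noisy $n$-by-$n$ Boolean product of arbitrary factors that take $\lambda$ bits to describe. Exhaustive MDL exceeds the entropy of the noise by at most $\lambda+O(\log n)$ bits in expectation. We give a deterministic polynomial-time code that exceeds it by $O(\sqrt n\,\lambda\log^{3/2}n)$ bits. Assuming the planted clique conjecture, we prove that the factor $\sqrt n$ cannot be improved to $n^{1/2-\varepsilon}$ for any $\lambda$ between $\sqrt n$ and $n^{3/2}$. Efficient universal coding for BMF therefore has a threshold at model cost $n^{3/2}$.

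Under the same conjecture, the gap is already present at model order $O(\log n)$, and no efficient code stays within a constant factor of the MDL optimum. Unconditionally, our code is within a factor $O(\sqrt n\log n)$ of that optimum on every matrix.

**Keywords:** Boolean Matrix Factorization, Minimum Description Length, Universal Coding, Redundancy, Planted Clique

## 1 Introduction

A common way to decide whether patterns found in data are real is to ask whether they help to compress it. For binary data, such as customers and their purchases, a natural kind of pattern is a *tile*: a group of rows that share a group of columns. Boolean matrix factorization (BMF) explains the data as a union of tiles plus noise.

Miettinen and Vreeken (2012) turned this into a method for separating structure from noise. They designed a two-part code that first describes the factors and then the errors, and selected the factorization with the shortest description. They left two matters open. No universal code for BMF was known, and no efficient method was known for minimizing their score.

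Both matters lead to one question: how much of the compression that BMF promises can be had in polynomial time? The hardness of finding factorizations does not answer it. A compressor need not output a factorization, and could exploit the tiles without ever identifying one. Moreover, hard worst-case instances need not resemble structure with random noise.

In this paper we answer the question for the noise model of Miettinen and Vreeken, with arbitrary factors. Call the expected code length minus the entropy of the noise the *redundancy*. If the factors cost $\lambda$ bits, exhaustive search has redundancy at most about $\lambda$. We show that in polynomial time the right answer is about $\sqrt n\,\lambda$.

The upper bound is unconditional (Theorem 1). One code attains it without knowing the model order or the noise rates, however the tiles overlap. The same code is within a factor $O(\sqrt n\log n)$ of the optimal score on every matrix (Theorem 2).

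The matching lower bound is our main result (Theorem 3). It assumes the planted clique conjecture and applies to every code whose lengths can be computed in polynomial time. It implies that efficient codes must waste a constant number of bits per entry once $\lambda$ reaches $n^{3/2+\varepsilon}$, although exhaustive MDL wastes $o(1)$ bits per entry for all $\lambda=o(n^2)$. It also rules out efficient codes within any constant factor of the MDL optimum. With subtractive noise, a factor $n^{1/2-\varepsilon}$ is lost even for $O(\log n)$ factors (Theorem 4).

One planted clique hides fewer than $n$ bits, so the lower bound requires many overlapping ones. Their union is easy to tell apart from pure noise, which defeats the usual reductions. We instead compare it with a second source that has the same local statistics, but in which some of the tiles are replaced by random bits.

We proceed as follows. Sections 2 and 3 cover related work and notation, and Section 4 states the problem. Section 5 constructs the code, and Section 6 proves the lower bounds. Section 7 discusses the scope of the results, and Section 8 concludes.

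## 2 Related Work

BMF was brought to data mining by Miettinen et al. (2008). Heuristics that reduce a description length include PaNDa (Lucchese et al., 2010), Nassau (Karaev et al., 2015), and Primp (Hess et al., 2017); see Galbrun (2022) for a survey. Miettinen and Vreeken (2012) showed that one of their scores is NP-hard to minimize when one factor matrix is given, and Chalermsook et al. (2014) showed that the Boolean rank is hard to approximate within $n^{1-\varepsilon}$. These results concern factorizations and do not limit other compressors.

Efficient codes with asymptotically optimal rate are known for stochastic block models (Bhatt et al., 2020) and for tables with latent row and column classes (Montanari and Weiner, 2023). The latter authors also prove that finite-state and Lempel–Ziv encoders are suboptimal. In those models every row has one latent class, whereas here it may belong to polynomially many tiles.

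Our code is built from known tools. Nuclear-norm relaxations are standard for binary matrix prediction (Hazan et al., 2012; Davenport et al., 2014), and we use the matching loss of Auer et al. (1995). Closest to Theorem 2 are the mistake bounds of Herbster et al. (2016), which depend on the margin complexity of the matrix. What is new here is the bound in terms of description length.

That a source cannot be compressed efficiently if it looks like one of higher entropy is a basic idea of cryptography (Yao, 1982; Håstad et al., 1999). Finzi et al. (2026) develop it for time-bounded MDL. We show that noisy BMF contains such sources, and determine the size of the effect.

Reductions from planted clique explain many gaps in statistics (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan et al., 2018). For many disjoint planted cliques, Kothari et al. (2023) and Mosievskiy and Reyzin (2026) give lower bounds against restricted classes of algorithms.

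Technically closest to our work is that of Nagda and Raghavendra (2025). Building on Hirahara and Shimizu (2024), they show that under the conjecture, efficient tests for one planted clique do essentially no better than constant-degree polynomials. Lemma 3 is a bipartite form of their amplification argument, and we prove it in full. Matching the moments of two priors is a classical lower-bound technique (see, e.g., Wu and Yang, 2016). Our contribution is a pair of moment-matched plantings of very different entropy that can be superimposed polynomially many times.

## 3 Notation

Matrices are $n$-by-$n$ unless stated otherwise, with $n\ge2$. A *line* is a row or a column, and $e$ denotes the position of an entry. We write $\mathbf 1$ and $\mathbf J$ for the all-ones vector and matrix, and $|\mathbf A|$ for the number of 1s in $\mathbf A$. The operations $\vee,\wedge,\oplus$ act element-wise. The Boolean product is $\mathbf B\circ\mathbf C$ and the ordinary product is $\mathbf{BC}$.

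The nuclear, spectral, and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_F$. We use $\log$ for the base-2 logarithm, $h$ for the binary entropy function, and $\mathrm{Ent}$ for Shannon entropy. Randomized algorithms may toss coins of rational bias; fair coins simulate these with exponentially small error.

## 4 Universal Codes for BMF

In this section we define the problem and state our complexity assumption.

### 4.1 Description length and redundancy, a brief primer

A factorization $H=(\mathbf B,\mathbf C)$ of *order* $k$ consists of nonzero Boolean vectors $\mathbf b_1,\dots,\mathbf b_k$, the columns of $\mathbf B$, and $\mathbf c_1,\dots,\mathbf c_k$, the rows of $\mathbf C$. Its cost is
$$
L(H)=L_0+\sum_{l=1}^k\left(2\log n+\log\binom n{|\mathbf b_l|}+\log\binom n{|\mathbf c_l|}\right),
$$
where the header encodes $n$ and $k$ in $1\le L_0=O(\log(n+k))$ bits.

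Given Boolean matrices $\mathbf A$ and $\mathbf Y$, let $N_i$ count the entries with $Y_e=i$, and let $a_i$ count the 1s of $\mathbf A$ among them. A receiver who knows $\mathbf Y$ can be sent $\mathbf A$ in
$$
L(\mathbf A\mid\mathbf Y)=\sum_{i=0}^1\left(\lceil\log(n^2+1)\rceil+\left\lceil\log\binom{N_i}{a_i}\right\rceil\right)
$$
bits. The optimal score is
$$
L^*(\mathbf A)=\min_H\ \bigl(L(H)+L(\mathbf A\mid\mathbf B\circ\mathbf C)\bigr).
$$
Up to logarithmic header terms, this is the Typed XOR DtM score recommended by Miettinen and Vreeken. We also allow $k>n$, and point out where this is used.

Removing an entry from a class never increases its binomial coefficient, and adding one multiplies it by at most $n^2$. Hence
$$
L(\mathbf A\mid\mathbf Y)\le L(\mathbf A\mid\mathbf X)+2|\mathbf X\oplus\mathbf Y|\log n+2. \tag{4.1}
$$

Fix an additive noise rate $\alpha\ge0$ and a subtractive noise rate $\beta\ge0$, with $\alpha+\beta<1$. The source $P_H$ starts from $\mathbf X=\mathbf B\circ\mathbf C$ and independently flips each 0 with probability $\alpha$ and each 1 with probability $\beta$. Thus
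$$
\mathrm{Ent}(P_H)=(n^2-|\mathbf X|)\,h(\alpha)+|\mathbf X|\,h(\beta).
$$

A *length function* $\ell$ satisfies Kraft's inequality $\sum_{\mathbf A}2^{-\ell(\mathbf A)}\le1$ for each $n$. It is *efficient* if it is integer-valued and computable in polynomial time. Its redundancy is
$$
\mathrm{Red}(\ell,H)=\mathbb E_{\mathbf A\sim P_H}\,\ell(\mathbf A)-\mathrm{Ent}(P_H).
$$

**Proposition 1.** For every $H$, $\mathrm{Red}(L^*,H)\le L(H)+O(\log n)$.

*Proof.* Use $H$ itself in the minimum. Since $\binom Na p^a(1-p)^{N-a}\le1$, a binomial variable $a$ with parameters $N,p$ has $\mathbb E\log\binom Na\le Nh(p)$. Apply this to both classes. □

**Problem 1.** Given $\lambda$, how small can an efficient length function make the largest value of $\mathrm{Red}(\ell,H)$ over all $H$ with $L(H)\le\lambda$?

### 4.2 Planted clique, a brief primer

Our assumption goes back to Jerrum (1992) and Kučera (1995). Let $q\in(0,1)$ be rational.

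**Conjecture PC($q$).** For every $\delta\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes the following two graphs with advantage at least $1/2$ for infinitely many $m$: the random graph $G(m,q)$, and $G(m,q)$ with a clique added on $\lfloor m^{1/2-\delta}\rfloor$ uniformly chosen vertices.

The advantage is the difference of the two acceptance probabilities. The case $q=1/2$ is the usual conjecture, and other constant densities are also commonly assumed (Brennan et al., 2018).

## 5 An Efficient Code

Our code has two parts. It first describes a Boolean matrix $\mathbf Y$, obtained by thresholding a real matrix with a short description, and then describes $\mathbf A$ given $\mathbf Y$.

### 5.1 Relaxing the factors

For integers $\tau\ge1$ and $g\ge0$, define the convex set
$$
\mathcal K(\tau,g)=\{g\mathbf J+\mathbf u\mathbf 1^T+\mathbf 1\mathbf v^T+\boldsymbol\Theta:\ \|\mathbf u\|_1+\|\mathbf v\|_1+\|\boldsymbol\Theta\|_*\le\tau\}.
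$$
The first three terms account for nearly full factors, which are cheap to describe but have large nuclear norm.

**Lemma 1.** For every $H$ there is an integer $0\le g\le L(H)$ such that $\mathbf{BC}\in\mathcal K(\tau,g)$ whenever $\tau\ge\frac32L(H)$.

*Proof.* Write $\mathbf b_l=\sigma_l\mathbf 1+\mathbf b'_l$ and $\mathbf c_l=\sigma'_l\mathbf 1+\mathbf c'_l$, where $\sigma_l,\sigma'_l\in\{0,1\}$ are the majority values. The vectors $\mathbf b'_l,\mathbf c'_l$ have entries in $\{0,\pm1\}$ and supports of sizes $s_l,t_l\le n/2$. As $\binom ns\ge2^s$ for $s\le n/2$, we have $\sum_l(s_l+t_l)\le L(H)$. Expanding $\sum_l\mathbf b_l\mathbf c_l^T$ gives
$$
g=\sum_l\sigma_l\sigma'_l,\qquad \mathbf u=\sum_l\sigma'_l\mathbf b'_l,\qquad \mathbf v=\sum_l\sigma_l\mathbf c'_l,\qquad \boldsymbol\Theta=\sum_l\mathbf b'_l\mathbf c_l'^T. \tag{5.1}
$$
The three norms sum to at most $\sum_l(s_l+t_l+\sqrt{s_lt_l})\le\frac32L(H)$, and $g\le k\le L(H)$. □

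To compare real and Boolean matrices, let
$$
\varphi(z)=\begin{cases}0&z\le0,\\ z^2/2&0\le z\le1,\\ z-\frac12&z\ge1,\end{cases}
\qquad
\Lambda(\mathbf Z,\mathbf X)=\sum_{X_e=0}\varphi(Z_e)+\sum_{X_e=1}\varphi(1-Z_e).
$$
Note that $\varphi(1-z)=\varphi(z)-z+\frac12$. Overlap between tiles is free under this loss, since $\Lambda(\mathbf{BC},\mathbf B\circ\mathbf C)=0$.

### 5.2 Encoding the relaxed model

**Lemma 2.** Let $\tau,g\le7n^2$. Given $\mathbf Z\in\mathcal K(\tau,g)$ with a rational decomposition, one can compute in polynomial time a self-delimiting description, of $O(\tau\sqrt n\log n)$ bits, of a Boolean matrix $\mathbf Y$ such that for every Boolean $\mathbf X$,
$$
|\mathbf X\oplus\mathbf Y|\le18\,\Lambda(\mathbf Z,\mathbf X)+O(\tau\sqrt n).
$$

*Proof.* Let $r=\min(n,\lfloor\tau/\sqrt n\rfloor)$. The singular values of $\boldsymbol\Theta$ after the $r$th, if any, are at most $\tau/(r+1)\le\sqrt n$. Their squares therefore sum to at most $\tau\sqrt n$. An approximate singular value decomposition gives two $n$-by-$r$ matrices with $O(\log n)$-bit entries whose product $\boldsymbol\Theta'$ satisfies $\|\boldsymbol\Theta-\boldsymbol\Theta'\|_F^2\le2\tau\sqrt n$.

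Round $\mathbf u$ and $\mathbf v$ toward zero to multiples of $1/24$. At most $24\tau$ entries remain nonzero. Transmit these, the number $g$, and the two matrices. Let $\mathbf Z'$ be the resulting approximation of $\mathbf Z$, and set $Y_e=1$ exactly when $Z'_e\ge1/2$.

All but $O(\tau\sqrt n)$ entries have $|\Theta_e-\Theta'_e|<1/12$, and hence $|Z_e-Z'_e|<1/6$. If such an entry has $X_e\ne Y_e$, it contributes at least $\varphi(1/3)=1/18$ to $\Lambda(\mathbf Z,\mathbf X)$. □

**Algorithm 1** (the encoder). For all $\mathbf A'\in\{\mathbf A,\mathbf J-\mathbf A\}$, all integers $1\le\tau\le7n^2$ and $0\le g\le n^2$, and all $p_0<p_1$ in $\{0,1/n,\dots,1\}$:

1. Find $\hat{\mathbf Z}\in\mathcal K(\tau,g)$ that minimizes, within additive error 1,
$$F(\mathbf Z)=\sum_e\bigl((p_0-A'_e)Z_e+(p_1-p_0)\varphi(Z_e)\bigr).$$
2. Obtain $\mathbf Y$ from $\hat{\mathbf Z}$ by Lemma 2.
3. Form a candidate codeword that describes $\mathbf Y$, and then $\mathbf A$ given $\mathbf Y$.

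Add the candidate with $\mathbf Y=\mathbf 0$, and output the shortest candidate.

The function $F$ is convex with a 1-Lipschitz gradient, and $\mathcal K(\tau,g)$ has diameter at most $2\tau\sqrt n$. Approximate linear optimization over this set needs only row sums, column sums, and an approximate top singular pair. Step 1 thus takes polynomial time by the Frank–Wolfe method (Jaggi, 2013, Theorem 1), which also supplies the decomposition.

All candidates are self-delimiting and determine $\mathbf A$. The output length $\ell_0$ is therefore an efficient length function. The last candidate ensures that $\ell_0\le n^2+O(\log n)$.

### 5.3 Code length on noisy data

**Theorem 1.** For every $H$ and all noise rates with $\gamma=1-\alpha-\beta>0$,
$$
\mathrm{Red}(\ell_0,H)=O\bigl(\gamma^{-1}\sqrt n\,L(H)\log^{3/2}n\bigr).
$$

*Proof.* We may assume that $L(H)\le n^2$. Consider the run with $\mathbf A'=\mathbf A$, with $\tau=\lceil\frac32L(H)\rceil$, and with $g$ from Lemma 1. Let $p_0$ be $\alpha$ rounded down to the grid, and let $p_1$ be $1-\beta$ rounded up. Put
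$$
\mathbf X=\mathbf B\circ\mathbf C,\qquad \mathbf W=\mathbf A-p_0\mathbf J-(p_1-p_0)\mathbf X .
$$
An entry of $\mathbf{BC}$ is 0 where $X_e=0$ and at least 1 where $X_e=1$. Checking these two cases gives
$$
F(\hat{\mathbf Z})-F(\mathbf{BC})=(p_1-p_0)\Lambda(\hat{\mathbf Z},\mathbf X)-\langle\mathbf W,\hat{\mathbf Z}-\mathbf{BC}\rangle .
$$
The left side is at most 1, and both matrices lie in $\mathcal K(\tau,g)$. Therefore
$$
\gamma\,\Lambda(\hat{\mathbf Z},\mathbf X)\le1+2\tau\max\{\|\mathbf W\|_{\rm op},\|\mathbf W\mathbf 1\|_\infty,\|\mathbf W^T\mathbf 1\|_\infty\}.
$$

The entries of $\mathbf W$ are independent, lie in $[-1,1]$, and have means of magnitude at most $1/n$. A matrix with independent, centered, bounded entries has expected spectral norm $O(\sqrt n)$ (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality, the expected largest absolute line sum is $O(\sqrt{n\log n})$. Lemma 2 now gives
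$$\mathbb E|\mathbf X\oplus\mathbf Y|=O(\gamma^{-1}\tau\sqrt{n\log n}).$$
By (4.1),
$$
\mathbb E\,\ell_0(\mathbf A)\le\mathbb E\,L(\mathbf A\mid\mathbf X)+O(\gamma^{-1}\tau\sqrt n\log^{3/2}n).
$$
As in Proposition 1, the first term is at most $\mathrm{Ent}(P_H)+O(\log n)$. □

### 5.4 Code length on arbitrary data

**Theorem 2.** Every Boolean matrix satisfies $\ell_0(\mathbf A)=O(\sqrt n\log n)\cdot L^*(\mathbf A)$.

*Proof.* Let $H$ attain $\lambda=L^*(\mathbf A)$, and let $\mathbf X=\mathbf B\circ\mathbf C$. We may assume that $\lambda\le n^2$. If $\mathbf A$ is within Hamming distance $O(\sqrt n\lambda)$ of a constant matrix, the candidate $\mathbf Y=\mathbf 0$ suffices.

Since $\log\binom Na\ge\min(a,N-a)$, the matrix $\mathbf A$ is within distance $\lambda$ of one of $\mathbf 0,\mathbf J,\mathbf X,\mathbf J-\mathbf X$. We may thus assume that $|\mathbf A'\oplus\mathbf X|\le\lambda$ for some $\mathbf A'\in\{\mathbf A,\mathbf J-\mathbf A\}$.

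Use the decomposition (5.1). Call a row *heavy* if it lies in the support of more than $\sqrt n$ of the $\mathbf b'_l$, and likewise for columns and the $\mathbf c'_l$. There are at most $\lambda/\sqrt n$ heavy lines, containing at most $\sqrt n\lambda$ entries. Every other entry satisfies $|(\mathbf{BC})_e-g|\le2\sqrt n$. If $g>2\sqrt n$, all these other entries of $\mathbf X$ equal 1, and we are in the nearly constant case. So assume that $g\le2\sqrt n$.

Let $\mathbf Z$ be $\mathbf{BC}$ with the heavy lines set to zero. Let $\mathbf y,\mathbf z$ indicate the heavy rows and columns, and let $\tilde{\mathbf u},\tilde{\mathbf v},\tilde{\boldsymbol\Theta}$ be $\mathbf u,\mathbf v,\boldsymbol\Theta$ with the heavy positions set to zero. Then
$$
\mathbf Z=\bigl(g\mathbf J+\tilde{\mathbf u}\mathbf 1^T+\mathbf 1\tilde{\mathbf v}^T+\tilde{\boldsymbol\Theta}\bigr)+g\bigl(\mathbf y\mathbf z^T-\mathbf y\mathbf 1^T-\mathbf 1\mathbf z^T\bigr)-\tilde{\mathbf u}\mathbf z^T-\mathbf y\tilde{\mathbf v}^T .
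$$
The first group uses norm at most $\frac32\lambda$, and the second at most $\frac32g\lambda/\sqrt n\le3\lambda$. Each of the last two terms has nuclear norm at most $\lambda$; for instance, $\|\tilde{\mathbf u}\|_2^2\le\sqrt n\lambda$ and $\|\mathbf z\|_2^2\le\lambda/\sqrt n$. Hence $\mathbf Z\in\mathcal K(\lceil7\lambda\rceil,g)$.

An entry on a heavy line contributes at most $1/2$ to $\Lambda(\mathbf Z,\mathbf A')$. Any other entry contributes at most $4\sqrt n$, and contributes nothing unless $A'_e\ne X_e$. So $\Lambda(\mathbf Z,\mathbf A')\le5\sqrt n\lambda$.

For $p_0=0$ and $p_1=1$, the function $F$ differs from $\Lambda(\cdot,\mathbf A')$ by a constant. That run therefore gives $|\mathbf A'\oplus\mathbf Y|=O(\sqrt n\lambda)$ by Lemma 2. The claim follows from (4.1), since $L(\mathbf A\mid\mathbf A')=O(\log n)$. □

## 6 Computational Complexity

We now show that the factor $\sqrt n$ in Theorem 1 is optimal.

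**Theorem 3.** Fix $\varepsilon>0$ and rational noise rates with $\alpha>0$ and $\alpha+\beta<1$. Assume PC($q$) for $q=\alpha/(1-\beta)$. There is a $c>0$ such that the following hold for every efficient length function $\ell$ and all sufficiently large $n$.

**(a)** For every $\lambda\in[\sqrt n,n^{3/2}]$, some $H$ of order at most $n$ has $L(H)\le\lambda$ and $\mathrm{Red}(\ell,H)\ge n^{1/2-\varepsilon}\lambda$.

**(b)** Some $H$ has $L(H)\le n^{3/2+\varepsilon}$ and $\mathrm{Red}(\ell,H)\ge cn^2$.

**(c)** If $\beta=0$, some $H$ has $L(H)\le n^{3/2+\varepsilon}$ and $\mathbb E_{P_H}\ell\ge c\log n\cdot\mathbb E_{P_H}L^*$.

For example, the rates $(\frac12,0)$ and $(\frac13,\frac13)$ need only the usual conjecture PC($1/2$).

Throughout the proof we fix a rational $0<\delta\le\min(\varepsilon/7,1/20)$ and set
$$
d=\lceil13/\delta\rceil,\qquad N=\lceil n^{1+\delta}\rceil,\qquad m=\lceil n^{1+2\delta}\rceil,\qquad p=\lfloor m^{1/2-\delta}\rfloor/m .
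$$
For large $n$ we have $n^{-1/2-3\delta}\le p\le n^{-1/2-2\delta}$. Implied constants may depend on $\delta,\alpha,\beta$.

A *null* matrix $\mathbf U$ has independent Bernoulli($q$) entries. A *planted* matrix is $\mathbf U\vee\mathbf x\mathbf y^T$, where $\mathbf x,\mathbf y$ have independent Bernoulli($p$) entries. We use both notions in dimensions $n$ and $N$, with the same $p$.

### 6.1 Amplifying a small advantage

Normalize each variable $U_e,x_i,y_j$ to mean 0 and variance 1. For a set $S$ of variables, let $\chi_S$ be the product of the normalized variables. These products form an orthonormal basis.

The variable $x_i$ *touches* row $i$, the variable $y_j$ touches column $j$, and $U_{ij}$ touches both. Let $\nu(S)$ be the number of lines touched by $S$. A function $f$ of a Boolean matrix is *blind* if the expansion of $f(\mathbf U)$ contains only sets with $\nu(S)>d$.

The next lemma follows the method of Nagda and Raghavendra (2025).

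**Lemma 3.** Assume PC($q$). For $1\le T\le n^2$, let $f_T(\mathbf G)$ be the expected output of a randomized polynomial-time algorithm on input $(\mathbf G,T)$, with outputs in $[-1,1]$. If every $f_T$ is blind, then for all large $n$ and all $T$,
$$|\mathbb E f_T(\mathbf U\vee\mathbf x\mathbf y^T)|<n^{-5}.$$

*Proof.* For an $N$-by-$N$ matrix $\mathbf G$, let $\bar f_T(\mathbf G)$ be the average of $f_T$ over all ordered selections $\pi$ of $n$ distinct rows and $n$ distinct columns. We show that if the claim fails, $\bar f_T$ detects planting.

*Step 1: averaging removes terms that touch many lines.* Let $\Psi$ be any function of the $n$-dimensional variables $(\mathbf U,\mathbf x,\mathbf y)$ with $|\Psi|\le1$, and let $\bar\Psi$ be its average over $\pi$. Write $S\subset\pi$ if all lines touched by $S$ are selected. This has probability at most $(n/N)^{\nu(S)}$.

The coefficient of $\bar\Psi$ at $S$ is $\mathbb E_\pi[1_{S\subset\pi}\hat\Psi(\pi^{-1}S)]$. By Cauchy–Schwarz, its square is at most
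$$(n/N)^{\nu(S)}\,\mathbb E_\pi\bigl[1_{S\subset\pi}\hat\Psi(\pi^{-1}S)^2\bigr].$$
Sum over $S$ and apply Parseval's identity. The part of $\bar\Psi$ with $\nu(S)>d$ has second moment at most $n^{-\delta d}\le n^{-13}$.

Taking $\Psi=f_T(\mathbf U)$, which is blind, we get
$$
\Pr\bigl[|\bar f_T(\mathbf U)|\ge n^{-5}/8\bigr]\le64n^{-3}. \tag{6.1}
$$
Next take $\Psi=f_T(\mathbf U\vee\mathbf x\mathbf y^T)$, and let $Q$ be the part of $\bar\Psi$ with $\nu(S)\le d$. Then $\mathbb EQ=\mathbb E\Psi$ and
$$
\Pr\bigl[|\bar f_T(\mathbf U\vee\mathbf x\mathbf y^T)-Q|\ge n^{-5}/8\bigr]\le64n^{-3}. \tag{6.2}
$$

*Step 2: $\mathbb EQ^4\le\kappa(\mathbb EQ^2)^2$ for a constant $\kappa$.* The polynomial $Q$ is invariant under row and column permutations. It is therefore a combination of the orthonormal functions
$$Q_O=|O|^{-1/2}\sum_{S\in O}\chi_S,$$
where $O$ ranges over the orbits of sets with $\nu(S)\le d$. There are boundedly many orbits, so it suffices to bound each $\mathbb EQ_O^4$ by a constant.

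Suppose the sets in $O$ touch $\nu$ lines, so that $|O|=\Omega(N^\nu)$. Consider $\mathbb E[\chi_{S_1}\chi_{S_2}\chi_{S_3}\chi_{S_4}]$ for sets in $O$. If some line is touched by exactly one of the four sets, some variable occurs exactly once and the expectation vanishes.

Otherwise each touched line is touched by $\mu\in\{2,3,4\}$ of the sets, and these multiplicities sum to $4\nu$. The normalized variable $x_i$ or $y_j$ of that line has variance 1 and magnitude at most $p^{-1/2}$. It thus contributes a factor of magnitude at most $p^{-(\mu-2)/2}$. The entry variables together contribute a bounded factor.

There are boundedly many overlap patterns and at most $N$ choices for each line. Since $Np\ge1$, we have $Np^{-(\mu-2)/2}\le N^{\mu/2}$. The sum over all quadruples is therefore at most a constant times $N^{2\nu}$. Dividing by $|O|^2$ proves the bound.

*Step 3: the test.* Suppose that $|\mathbb E\Psi|\ge n^{-5}$ for some $T$. The Paley–Zygmund inequality applied to $Q^2$ gives $\Pr[|Q|\ge n^{-5}/2]\ge1/(2\kappa)$. With (6.2), for large $n$,
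$$
\Pr\bigl[|\bar f_T(\mathbf U\vee\mathbf x\mathbf y^T)|>3n^{-5}/8\bigr]\ge1/(3\kappa). \tag{6.3}
$$

Given a graph on $m$ vertices, take $R=\lceil\log n\rceil$ pairs of vertex sets of size $N$, all disjoint, and form their biadjacency matrices. In $G(m,q)$ these are independent null matrices.

In the planted graph, the clique indicators of these vertices are $2RN$ draws without replacement from an urn with $m$ balls of two colors. Such draws are within total variation distance $O(RN/m)=o(1)$ of draws with replacement (Diaconis and Freedman, 1980). Up to this error, we have $R$ independent planted matrices.

For each matrix and each $T\le n^2$, estimate $\bar f_T$ by sampling, within error $n^{-5}/8$ and with failure probability $2^{-n}$. Accept if some estimate has magnitude at least $n^{-5}/4$. This takes polynomial time.

By (6.1), we accept $G(m,q)$ with probability $O(R/n)$. By (6.3), we accept the planted graph with probability at least $1-(1-1/(3\kappa))^R-o(1)$. As $m$ determines $n$, a failure of the lemma for infinitely many $n$ contradicts PC($q$). □

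### 6.2 Two kinds of masks

An *$r$-mask* is a random Boolean matrix generated as follows. Give every line an independent uniform label from $\{1,\dots,r\}$, toss a fair coin for every ordered pair of labels, and set each entry to the coin of its row and column labels. An *$\infty$-mask* has independent fair entries. In both cases each entry is 1 with probability $1/2$. An $r$-mask is a union of at most $r$ tiles, one for each row label.

**Lemma 4.** There are rational probability distributions $\pi_0$ on $\{1,\dots,d+1\}$ and $\pi_1$ on $\{1,\dots,d+1,\infty\}$, with $w=\pi_1(\infty)>0$, such that the following holds. If $\mathbf M_i$ is an $r$-mask with $r\sim\pi_i$, then $\mathbf M_0$ and $\mathbf M_1$ have the same distribution on every submatrix with at most $d$ lines.

*Proof.* Put $z_r=1/r$ and $z_\infty=0$. The labels of $a$ given rows induce a given partition into $j$ classes with probability
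$$
\frac{r(r-1)\cdots(r-j+1)}{r^a}=z_r^{\,a-j}\prod_{i=1}^{j-1}(1-iz_r).
$$
This is a polynomial in $z_r$ of degree at most $a$. At $z=0$ it gives probability 1 to the partition into singletons. The same holds for columns.

Given both partitions, the distribution of the submatrix does not depend on $r$, and for singletons its entries are independent. Hence the probability of any pattern on at most $d$ lines is a polynomial in $z_r$ of degree at most $d$, valid also for $r=\infty$.

On the $d+2$ nodes $z_1,\dots,z_{d+1},z_\infty$, let $c_r=\prod_{s\ne r}(z_r-z_s)^{-1}$. By Lagrange interpolation, $\sum_rc_rP(z_r)=0$ for every polynomial $P$ of degree at most $d$. The $c_r$ are nonzero and sum to zero. Normalize their positive and negative parts to probability distributions, and let $\pi_1$ be the one containing $\infty$. □

**Example 1.** Take a 3-mask with probability $0.9$ and a 1-mask otherwise. Alternatively, take a 2-mask with probability $0.8$ and an $\infty$-mask otherwise. Both mixtures have $\mathbb Ez=0.4$ and $\mathbb Ez^2=0.2$, so they agree on every 2-by-2 submatrix. The first is always a union of at most three tiles, while the second is pure noise one time in five. ◊

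### 6.3 Two indistinguishable sources

A *patch of type $i$* is the matrix $\mathbf x\mathbf y^T\wedge\mathbf M_i$, with $\mathbf x,\mathbf y,\mathbf M_i$ independent. The source $\mathcal D_i(T)$ takes the Boolean sum of a null matrix and $T$ independent patches of type $i$, and then deletes each 1 independently with probability $\beta$.

Given the patches, a covered entry is 1 with probability $1-\beta$, and an uncovered entry is 1 with probability $q(1-\beta)=\alpha$. Thus $\mathcal D_0(T)$ is $P_H$ for a random factorization $H$ of order at most $(d+1)T$.

**Lemma 5.** Assume PC($q$), and let $\vartheta$ be a polynomial-time function from Boolean matrices to $[0,1]$. For all large $n$ and all $1\le T\le n^2$,
$$|\mathbb E_{\mathcal D_1(T)}\vartheta-\mathbb E_{\mathcal D_0(T)}\vartheta|\le n^{-3}.$$

*Proof.* Let $\Phi_T(\mathbf G)$ be the expected output of the following procedure. Choose $t$ uniformly from $\{1,\dots,T\}$. Add $t-1$ patches of type 1 and $T-t$ patches of type 0 to $\mathbf G$, delete each 1 with probability $\beta$, and apply $\vartheta$. If $\mathbf P_i$ is a patch of type $i$, telescoping over $t$ gives
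$$
\mathbb E_{\mathcal D_1(T)}\vartheta-\mathbb E_{\mathcal D_0(T)}\vartheta=T\bigl(\mathbb E\Phi_T(\mathbf U\vee\mathbf P_1)-\mathbb E\Phi_T(\mathbf U\vee\mathbf P_0)\bigr). \tag{6.4}
$$

Let $\mathbf G^{(i)}$ agree with $\mathbf G$ where a fresh mask $\mathbf M_i$ is 1, and have fresh Bernoulli($q$) entries elsewhere. Define
$$f_T(\mathbf G)=\mathbb E\,\Phi_T(\mathbf G^{(1)})-\mathbb E\,\Phi_T(\mathbf G^{(0)}).$$
This is the expected output of a polynomial-time algorithm with outputs in $[-1,1]$. For a set $S$ of entries,
$$
\mathbb E\,\chi_S(\mathbf G^{(i)})=\Pr[\mathbf M_i=1\text{ on }S]\;\chi_S(\mathbf G).
$$
By Lemma 4, the two multipliers agree when $\nu(S)\le d$. Expanding $\Phi_T$ in the basis $\chi_S$ shows that $f_T$ is blind.

If $\mathbf G$ is planted, then $\mathbf G^{(i)}$ is distributed as $\mathbf U\vee\mathbf P_i$. So (6.4) equals $T\,\mathbb Ef_T(\mathbf U\vee\mathbf x\mathbf y^T)$, and Lemma 3 bounds its magnitude by $Tn^{-5}$. □

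### 6.4 The entropy of the second source

Write $\mathbb E_H$ for the average over the random factorization behind $\mathcal D_0(T)$. An entry is left uncovered with probability $\rho=(1-p^2/2)^T$, so
$$
\mathbb E_H\mathrm{Ent}(P_H)=n^2\bigl(\rho\,h(\alpha)+(1-\rho)\,h(\beta)\bigr). \tag{6.5}
$$

**Lemma 6.**

(i) If $Tp^2\le1$, then $\mathrm{Ent}(\mathcal D_1(T))\ge\mathbb E_H\mathrm{Ent}(P_H)+\Omega(n^2p^2T)$.

(ii) If $\beta=0$, then $\mathrm{Ent}(\mathcal D_1(T))=\Omega(n^2\rho\,p^2T)$ for every $T$.

*Proof.* Condition on all random choices in the patches except the entries of the $\infty$-masks. Let $\xi$ be the conditional probability that a given entry is uncovered. The entries of the output are conditionally independent, so
$$
\mathrm{Ent}(\mathcal D_1(T))\ge n^2\,\mathbb E\,h\bigl(\xi\alpha+(1-\xi)(1-\beta)\bigr). \tag{6.6}
$$
The variable $\xi$ is a product of $T$ independent factors. Each equals $1/2$ with probability $wp^2$, equals 0 with probability $(1-w)p^2/2$, and equals 1 otherwise. In particular, $\mathbb E\xi=\rho$.

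For (i), the right side of (6.6) exceeds (6.5) by $n^2\mathbb E\psi(\xi)$, where
$$
\psi(\xi)=h\bigl(\xi\alpha+(1-\xi)(1-\beta)\bigr)-\xi h(\alpha)-(1-\xi)h(1-\beta).
$$
Since $h$ is strictly concave and $\alpha\ne1-\beta$, we have $\psi\ge0$ and $\psi(1/2)>0$. The claim follows from
$$\Pr[\xi=1/2]\ge Twp^2(1-p^2)^{T-1}\ge Twp^2/3.$$

For (ii), the term in (6.6) is $h((1-\alpha)\xi)\ge(1-\alpha)\,\xi\log(1/\xi)$. By independence of the factors,
$$
\mathbb E\bigl[\xi\log(1/\xi)\bigr]=T\cdot\frac{wp^2}2\,(1-p^2/2)^{T-1}\ge\frac w2\,\rho\,p^2T.\qquad\square
$$

### 6.5 From entropy to code length

*Proof of Theorem 3.* Let $\ell'=\min(\ell,n^2)$. Then $\sum_{\mathbf A}2^{-\ell'(\mathbf A)}\le2$, so the expectation of $\ell'$ under any distribution is at least the entropy of that distribution minus 1. Lemma 5, applied to $\ell'/n^2$, gives for all $T\le n^2$
$$
\mathbb E_H\mathbb E_{P_H}\ell'\ge\mathrm{Ent}(\mathcal D_1(T))-2. \tag{6.7}
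$$

Call the random $H$ *good* if all $2T$ vectors $\mathbf x,\mathbf y$ of its patches have at most $2np$ ones. By Chernoff's bound this fails with probability at most $2T\exp(-np/3)=o(n^{-2})$. A good $H$ has
$$L(H)=O(Tnp\log n).$$
Since $\ell'\le n^2$, discarding an event of probability $o(n^{-2})$ changes our averages by $o(1)$. Hence, for $1\le T\le p^{-2}$, inequality (6.7) and Lemma 6(i) give a good $H$ with
$$
\mathrm{Red}(\ell,H)=\Omega(n^2p^2T)=\Omega(n^{1-6\delta}T). \tag{6.8}
$$

For (a), take $T=\lceil\lambda/(\sqrt n\log n)\rceil$. For large $n$ we have $T\le p^{-2}$, the order is at most $(d+1)T\le n$, and $L(H)=O(\lambda n^{-2\delta}\log n)\le\lambda$. The redundancy is $\Omega(n^{1/2-6\delta}\lambda/\log n)$, which exceeds $n^{1/2-\varepsilon}\lambda$.

For (b), take $T=\lfloor p^{-2}\rfloor$. Then $L(H)=O(n^{3/2+3\delta}\log n)$ and the redundancy is $\Omega(n^2)$.

For (c), take $T=\lfloor(\ln n)/(2p^2)\rfloor$. Then $\rho=\Theta(n^{-1/4})$, and every good $H$ has $L(H)=O(n^{3/2+3\delta}\log^2n)$. By (6.7) and Lemma 6(ii), the average of $\mathbb E_{P_H}\ell$ over good $H$ is $\Omega(n^{7/4}\log n)$. By Proposition 1 and (6.5), the average of $\mathbb E_{P_H}L^*$ over good $H$ is $O(n^{7/4})$. Some good $H$ therefore has ratio $\Omega(\log n)$. □

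The factorizations in (b) and (c) may have order slightly above $n$. For (c) this can be avoided by padding the matrices with 1s to dimension $n^2$, and applying the proof to the length of the padded matrix. As $\beta=0$, the padding adds two factors and no entropy, and our bound on $L(H)$ changes only by a constant factor.

### 6.6 Small model order

With subtractive noise, the hard sources need very few factors.

**Theorem 4.** Fix $\varepsilon>0$ and rational noise rates with $\beta>0$ and $\alpha+\beta<1$. Assume PC($\beta/(1-\alpha)$). For every efficient length function $\ell$ and all large $n$, some $H$ of order $O(\log n)$ has $\mathrm{Red}(\ell,H)\ge n^{3/2-\varepsilon}$.

For such $H$, exhaustive MDL has redundancy $O(n\log n)$, and Theorem 1 gives $O(n^{3/2}\log^{5/2}n)$. The exponent $3/2$ is thus exact.

*Proof.* Complementing a matrix exchanges the two noise rates and preserves entropy. Apply the construction to the length function $\mathbf A\mapsto\ell(\mathbf J-\mathbf A)$, with rates $(\beta,\alpha)$ and $T=\lceil\sqrt n\rceil$.

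Let $j=\lceil2/\delta\rceil$. A given line is selected by $j$ or more patches with probability at most $(Tp)^j=O(n^{-4})$. We may therefore add to the definition of good that no line is. By (6.8), we obtain a factorization with redundancy at least $n^{3/2-\varepsilon}$ in which each line meets at most $s=j(d+1)$ tiles. Let $\mathbf X$ be its Boolean product. It remains to show that $\mathbf J-\mathbf X$ has Boolean rank $O(\log n)$.

We use a standard random covering argument (cf. Alon, 1986). Color each tile red or blue at random. The rows that meet no blue tile and the columns that meet no red tile span an all-zero submatrix of $\mathbf X$. A given zero of $\mathbf X$ lies in it with probability at least $4^{-s}$, because its row and its column meet disjoint sets of tiles. By a union bound, $\lceil3\cdot4^s\ln n\rceil$ independent colorings cover all zeros with positive probability. □

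## 7 Discussion

The lower bounds use only that code lengths are efficiently computable and satisfy Kraft's inequality. They apply to any polynomial-time search heuristic combined with a valid encoding, to sequential codes, and to learned compressors. They also hold on average over the explicit sources $\mathcal D_0(T)$. Knowing the noise rates and the distribution of the factors therefore does not help.

The proof also says something about structure and noise. In $\mathcal D_0(T)$ every patch is a union of a few large tiles, while in $\mathcal D_1(T)$ a constant fraction of the patches are random bits. Under the conjecture, no efficient method can tell which source it is looking at, even when the patches cover a constant fraction of the matrix.

The results have limits. They are asymptotic and stated for square matrices. Algorithm 1 returns a thresholded real matrix, so it does not provide interpretable Boolean factors. While the exponent of the redundancy is settled under the conjecture, the best multiplicative ratio to $L^*$ is only placed between $\Omega(\log n)$ and $O(\sqrt n\log n)$. Finally, our reduction needs noise of constant rate and says nothing about noise-free data.

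## 8 Conclusion

Assuming the planted clique conjecture, we determined the cost of polynomial time for universal coding of noisy Boolean matrix factorizations: each bit of model description costs about $\sqrt n$ bits of redundancy. A convex relaxation attains this rate, and moment-matched patches show that no efficient code improves the exponent at any model cost from $\sqrt n$ to $n^{3/2}$.

Open problems include the best multiplicative ratio, the noise-free case, and the exact redundancy as a function of the model order alone.
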